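\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}
\title{\LARGE\bf Perturbations without equilibria in completely regular topological spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large a ball of additively separable perturbations can be if none of them gives a solution to a saddle point problem or, more generally, to a two-person game. The supremum of the radii is half of the largest amount by which the value of the assignment problem fails to be additive on the two payoffs. A saddle point problem with small radius is close to one that satisfies the dense variational principle. For general games we show that this is false on every pair of infinite completely regular spaces.
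\end{abstract}

\section{Introduction}

Since the work of Ekeland~\cite{Ek}, many optimization problems have been shown to acquire a solution after a small perturbation. In completely regular spaces, with bounded continuous perturbations, Kenderov and Revalski proved this for minimization problems~\cite{KR1} and for supinf problems~\cite{KR2}. Generic versions for constrained supinf problems were obtained recently by Gaumont, Kamburova and Revalski~\cite{GKR}. In all these results the perturbations that produce a solution are dense.

\smallskip

Saddle points behave differently. Kamburova, Marinov and Zlateva~\cite{KMZ} gave a function $f(x,y)$ a saddle point by adding $s(x)+u(y)$, where the norms of $s$ and $u$ are controlled by the duality gap of $f$. They obtained a dense set of such pairs $(s,u)$ when $f$ is itself additively separable \cite[Theorem 3.6]{KMZ}. For other functions, such as the payoff of matching pennies, a whole ball of perturbations may contain no pair that produces a saddle point. \emph{How large can such a ball be?} We answer this question for pure equilibria of two-person games $(f,g)$. Saddle points are the case $g=-f$.

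\smallskip

The closest earlier results give upper bounds. Under the usual compactness and continuity assumptions there are no such balls for potential games~\cite{MS} or supermodular games~\cite{To}, because both classes are invariant under the perturbations. The zero-sum potential games are the separable ones~\cite{BMT}. Games near a potential game have approximate equilibria~\cite{COP}, so for them the balls are small. In the opposite direction, a potential is known to be necessary for guaranteed existence of equilibria in cost sharing games~\cite{GMW}. Optimal transport has been used to construct equilibria of games with a continuum of players~\cite{BC}; its role here is different. We know of no earlier formula for the radius, even for bimatrix games.

\smallskip

Our main result, Theorem~\ref{main}, says that the supremum of the radii is
\[
\tfrac12\sup\,(T_f+T_g-T_{f+g}),
\]
where $T$ is the optimal mean payoff in the assignment problem and the supremum is over all square submatrices. It follows that, for bounded continuous payoffs, the radius does not change when the players exchange their payoff functions, and that it is a convex function of the way in which a fixed total payoff is divided (Corollary~\ref{cons}). We then ask whether a game with small radius is near a game with radius zero. The answer is positive for saddle point problems and for bilinear games on Hilbert balls, where we compute the radius in closed form (Theorem~\ref{closed}). In general it is negative (Theorem~\ref{unstable}). In the last section we show that recognizing the finite games with radius zero is coNP-complete.

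\section{Variational principle for equilibria}

Throughout, $X$ and $Y$ are nonempty completely regular Hausdorff spaces. We write $\|\cdot\|$ for the supremum norm and $C(X)$ for the space of bounded continuous real functions on $X$. The norm on $C(X)\times C(Y)$ is $\|s\|+\|u\|$. A function of the form $p(x)+q(y)$, with arbitrary real $p$ and $q$, is called \emph{separable}.

A \emph{game} is a pair of functions $f,g:X\times Y\to\R$; infinite values are not considered. A point $(x_0,y_0)$ is an \emph{equilibrium} if $x_0$ maximizes $f(\cdot,y_0)$ and $y_0$ maximizes $g(x_0,\cdot)$. Following Nikaid\^o and Isoda~\cite{NI}, put
\[
R_{f,g}(x,y):=\sup_{x'\in X}f(x',y)+\sup_{y'\in Y}g(x,y')-f(x,y)-g(x,y).
\]
The equilibria are the zeros of this nonnegative function. The \emph{gap} of the game is $\Delta(f,g):=\inf_{X\times Y}R_{f,g}$. The equilibria of $(f,-f)$ are the saddle points of $f$, and $\Delta(f,-f)$ is the duality gap
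$\Delta_f=\inf_y\sup_xf-\sup_x\inf_yf$.

\begin{defi}
Let $E(f,g)$ be the set of those $(s,u)\in C(X)\times C(Y)$ for which the game with payoffs $f(x,y)+s(x)$ and $g(x,y)+u(y)$ has an equilibrium. The \emph{radius} of the game is
\[
r(f,g):=\sup_{(s,u)\in C(X)\times C(Y)}\dist\big((s,u),E(f,g)\big).
\]
\end{defi}

Thus $r(f,g)$ is the supremum of the radii of the open balls that miss $E(f,g)$. The \emph{dense variational principle} is the statement $r(f,g)=0$. The game $(f+s,-f+u)$ has the same function $R$ as the zero-sum game with payoff $f+s-u$, so for $g=-f$ our perturbations are those of~\cite{KMZ}.

We use the following assumptions:
\begin{itemize}
\item[(B1)] $f(x,\cdot)$ and $g(\cdot,y)$ are lower semicontinuous for all $x\in X$, $y\in Y$;
\item[(B2)] $f+g$ is bounded and upper semicontinuous on $X\times Y$;
\item[(B3)] $f(\bar x,\cdot)$ and $g(\cdot,\bar y)$ are bounded below for some $\bar x\in X$, $\bar y\in Y$.
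\end{itemize}
Semicontinuity conditions of this kind go back to Dasgupta and Maskin~\cite{DM}. The assumptions hold for all bounded continuous games, and they pass from $(f,g)$ to $(f+s,g+u)$. For $g=-f$ they are the assumptions (A1)--(A4) of~\cite{KMZ} for a real-valued $f$. By (B2) and (B3),
\begin{equation}\label{above}
f(\cdot,\bar y)\ \mbox{ and }\ g(\bar x,\cdot)\ \mbox{ are bounded above.}
\end{equation}
In particular, $\Delta(f,g)$ is finite.

We need the principle of Kenderov and Revalski in the following form.

\begin{theo}[\cite{KR1}; see {\cite[Theorem 2.1]{KMZ}}]\label{KR}
If $\varphi:X\to\R$ is lower semicontinuous and bounded below and $x_0\in X$, then there is a nonnegative $k\in C(X)$ with $k(x_0)=0$ and $\|k\|=\varphi(x_0)-\inf\varphi$ such that $x_0$ minimizes $\varphi+k$.
\end{theo}

Applying it once for each player gives an exact version of the estimate in \cite[Theorem 3.3]{KMZ}.

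\begin{prop}\label{distance}
Under {\rm (B1)--(B3)}, for every $(s,u)\in C(X)\times C(Y)$,
\[
\dist\big((s,u),E(f,g)\big)=\tfrac12\Delta(f+s,g+u).
\]
\end{prop}

\begin{proof}
We may assume that $s=0$ and $u=0$. If $(x_0,y_0)$ is an equilibrium of $(f+s',g+u')$, then $R_{f,g}(x_0,y_0)\le2\|s'\|+2\|u'\|$. This proves the inequality $\ge$.

Now take any $(x_0,y_0)$ with $R_{f,g}(x_0,y_0)<\infty$. The function
\[
-f(\cdot,y_0)=g(\cdot,y_0)-(f+g)(\cdot,y_0)
\]
is lower semicontinuous and bounded below, and so is $-g(x_0,\cdot)$. Theorem~\ref{KR} gives nonnegative $k\in C(X)$ and $l\in C(Y)$ such that $(x_0,y_0)$ is an equilibrium of $(f-k,g-l)$ and $\|k\|+\|l\|=R_{f,g}(x_0,y_0)$. The pair $(\|k\|/2-k,\|l\|/2-l)$ lies in $E(f,g)$ and has norm $R_{f,g}(x_0,y_0)/2$.
\end{proof}

\section{The largest gap of a perturbed game}

Let $\mathbf x=(x_1,\dots,x_n)\in X^n$ and $\mathbf y=(y_1,\dots,y_n)\in Y^n$, with repetitions allowed. For $h:X\times Y\to\R$ put
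\[
T_h=T_h(\mathbf x,\mathbf y):=\max_\sigma\frac1n\sum_{i=1}^nh(x_i,y_{\sigma(i)}),
\]
where $\sigma$ runs over the permutations of $\{1,\dots,n\}$. A maximizing $\sigma$ is an \emph{optimal assignment} for $h$. The functional $h\mapsto T_h$ is sublinear.

\begin{defi}
For a game $(f,g)$ put
\[
D_n(f,g):=\sup_{\mathbf x\in X^n,\ \mathbf y\in Y^n}(T_f+T_g-T_{f+g}).
\]
The \emph{defect} of the game is $D(f,g):=\sup_nD_n(f,g)\in[0,+\infty]$.
\end{defi}

These numbers do not involve the topology, and they do not change when a separable function is added to $f$ or to $g$. For given tuples, $T_f+T_g=T_{f+g}$ holds if and only if $f$ and $g$ have a common optimal assignment. In that case every optimal assignment for $f+g$ is optimal for both $f$ and $g$.

We recall Egerv\'ary's duality theorem.

\begin{theo}[see \cite{Ku}]\label{dual}
The number $T_h(\mathbf x,\mathbf y)$ is the minimum of $\frac1n\sum_i(p_i+q_i)$ over all real $p_i,q_j$ such that $p_i+q_j\ge h(x_i,y_j)$ for all $i,j$. In particular, an assignment along which such a system of inequalities holds with equality is optimal.
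\end{theo}

Here is the main result.

\begin{theo}\label{main}
If the game $(f,g)$ satisfies {\rm (B1)--(B3)}, then
\[
2r(f,g)=\sup_{(s,u)\in C(X)\times C(Y)}\Delta(f+s,g+u)=D(f,g).
\]
\end{theo}

\begin{proof}
The first equality follows from Proposition~\ref{distance}. Put $c:=f+g$.

\smallskip
\emph{Step 1: no gap exceeds the defect.} The defect and the assumptions are invariant under perturbations. So it suffices to prove $\Delta(f,g)\le D(f,g)$, and we may assume that $D(f,g)<\infty$. Let
\[
\alpha(y):=\sup_xf(x,y),\qquad\beta(x):=\sup_yg(x,y).
\]
For a function $h$ write $\tilde h(x,y):=h(x,y)-h(\bar x,y)-h(x,\bar y)+h(\bar x,\bar y)$. On the tuples $(\bar x,x)$ and $(\bar y,y)$, the value $T_h$ is the mean of the four entries plus $|\tilde h(x,y)|/4$. Hence
\[
|\tilde f|+|\tilde g|\le4D(f,g)+|\tilde c|\le4D(f,g)+4\|c\|.
\]
Together with \eqref{above}, this shows that $f(x,y)-f(\bar x,y)$ and $g(x,y)-g(x,\bar y)$ are bounded above on $X\times Y$. So $\alpha$ and $\beta$ are finite, and for $x_1:=\bar x$ and some constant $K$ we have
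\begin{equation}\label{K}
\alpha(y)\le f(x_1,y)+K\quad\mbox{for all }y\in Y.
\end{equation}

Fix $\eps>0$ and $n$. Starting from $x_1$, choose $y_1,x_2,y_2,\dots,x_n,y_n$ successively so that
\[
g(x_i,y_i)\ge\beta(x_i)-\eps,\qquad f(x_{i+1},y_i)\ge\alpha(y_i)-\eps.
\]
For $g$ we assign $y_i$ to $x_i$. For $f$ we assign $y_i$ to $x_{i+1}$ when $i<n$, and $y_n$ to $x_1$. This gives
\[
T_f+T_g\ge\frac1n\sum_i\big(\alpha(y_i)+\beta(x_i)\big)-2\eps-\frac Kn.
\]
On the other hand, $c(x,y)\le\alpha(y)+\beta(x)-\Delta(f,g)$ everywhere, so
\[
T_c\le\frac1n\sum_i\big(\alpha(y_i)+\beta(x_i)\big)-\Delta(f,g).
\]
Subtracting and letting $\eps\to0$, we obtain
\begin{equation}\label{rate}
\Delta(f,g)\le D_n(f,g)+K/n.
\end{equation}
Since $n$ is arbitrary, $\Delta(f,g)\le D(f,g)$.

\smallskip
\emph{Step 2: a perturbation on finite sets.} Fix arbitrary $\mathbf x\in X^n$ and $\mathbf y\in Y^n$, and let
$F:=\{\bar x,x_1,\dots,x_n\}$, $G:=\{\bar y,y_1,\dots,y_n\}$. There are $p:F\to\R$ and $q:G\to\R$ such that
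\begin{equation}\label{pq}
p(x)+q(y)\ge c(x,y)\ \mbox{ on }F\times G,\qquad
\frac1n\sum_i\big(p(x_i)+q(y_i)\big)\le T_c.
\end{equation}
Indeed, take a minimizer in Theorem~\ref{dual}. At a repeated point use the least of the corresponding numbers. If $\bar x$ or $\bar y$ does not occur in its tuple, give it a sufficiently large value.

Consider the directed graph on the disjoint union of $F$ and $G$ in which, for $x\in F$ and $y\in G$,
\[
y\to x\ \mbox{ has weight }f(x,y)-q(y),\qquad
x\to y\ \mbox{ has weight }g(x,y)-p(x).
\]
The perturbation will be a max-plus eigenvector of this graph, obtained by the classical construction~\cite{CG}. Let $\rho$ be the largest mean arc weight of a cycle, and subtract $\rho$ from all weights. Then no closed walk has positive weight, and some vertex $z_0$ lies on a cycle of weight zero. Let $\varphi(z)$ be the largest weight of a nonempty walk from $z$ to $z_0$. It is finite and $\varphi(z_0)=0$. Therefore $\varphi(z)$ is the maximum, over the arcs $z\to z'$, of the new weight of the arc plus $\varphi(z')$.

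Denote by $s_0$ and $u_0$ the restrictions of $\varphi$ to $F$ and $G$. For all $x\in X$ and $y\in Y$ define
\[
\alpha_0(y):=\max_{a\in F}\{f(a,y)+s_0(a)\},\qquad
\beta_0(x):=\max_{b\in G}\{g(x,b)+u_0(b)\}.
\]
The property of $\varphi$ just obtained reads
\begin{equation}\label{eigen}
\alpha_0=\rho+q+u_0\ \mbox{ on }G,\qquad\beta_0=\rho+p+s_0\ \mbox{ on }F.
\end{equation}
On $F\times G$ we have $f(x,y)\le\alpha_0(y)-s_0(x)$ and $g(x,y)\le\beta_0(x)-u_0(y)$. By \eqref{eigen} and \eqref{pq} it follows that
\begin{equation}\label{rho}
T_f+T_g\le2\rho+\frac1n\sum_i\big(p(x_i)+q(y_i)\big)\le2\rho+T_c.
\end{equation}
The same two relations show that $L(x,y):=\alpha_0(y)+\beta_0(x)-c(x,y)$ satisfies
\begin{equation}\label{L}
L(a,b)\ge2\rho+s_0(a)+u_0(b)\quad\mbox{for }a\in F,\ b\in G.
\end{equation}

\smallskip
\emph{Step 3: extension to $X$ and $Y$.} By (B1) and (B2), $L$ is lower semicontinuous on $X\times Y$. It is bounded below by (B2) and (B3), because $\bar x\in F$ and $\bar y\in G$. Fix $\eps>0$. By \eqref{L}, the points $a\in F$ have pairwise disjoint open neighbourhoods $U_a$, and the points $b\in G$ have pairwise disjoint open neighbourhoods $V_b$, such that
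\[
L>2\rho-\eps+s_0(a)+u_0(b)\quad\mbox{on }U_a\times V_b.
\]
Let $N:=\max|\varphi|$ and choose $M\ge N$ with $\inf L\ge2\rho+N-M$. By complete regularity there are continuous $\theta_a:X\to[0,1]$ equal to $1$ at $a$ and to $0$ outside $U_a$. Put
\[
s:=-M+\sum_{a\in F}\big(s_0(a)+M\big)\theta_a.
\]
Then $s\in C(X)$, $s=s_0$ on $F$, $s\le s_0(a)$ on $U_a$, and $s=-M$ outside $\bigcup_aU_a$. Define $u\in C(Y)$ in the same way.

We have $L(x,y)-s(x)-u(y)\ge2\rho-\eps$ everywhere. On $U_a\times V_b$ this follows from the choice of the neighbourhoods, and at all other points $s(x)+u(y)\le N-M$. Since $s$ and $u$ extend $s_0$ and $u_0$,
\[
R_{f+s,g+u}(x,y)\ge L(x,y)-s(x)-u(y)\ge2\rho-\eps.
\]
By \eqref{rho}, $\Delta(f+s,g+u)\ge T_f+T_g-T_c-\eps$. The tuples and $\eps$ were arbitrary, so the proof is complete.
\end{proof}

\begin{coro}\label{cons}
Let $f$ and $g$ be bounded and continuous.
\begin{enumerate}
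\item[(a)] $r(f,g)=r(g,f)$. (In both games the first player chooses $x$.)
\item[(b)] For each $c\in C(X\times Y)$ the function $f\mapsto r(f,c-f)$ is convex on $C(X\times Y)$.
\item[(c)] If $0\le f\le1$, then $D_n(f,g)\le2r(f,g)\le D_n(f,g)+1/n$ for every $n$.
\end{enumerate}
\end{coro}

\begin{proof}
The expression $T_f+T_g-T_{f+g}$ is symmetric in $f$ and $g$, and $T_f+T_{c-f}-T_c$ is convex in $f$. This gives (a) and (b). For (c), fix $(s,u)$ and $\delta>0$, and take $x_1$ with $s(x_1)\ge\sup s-\delta$. The game $(f+s,g+u)$ satisfies \eqref{K} with $K=1+\delta$. The derivation of \eqref{rate} then gives $\Delta(f+s,g+u)\le D_n(f,g)+(1+\delta)/n$.
\end{proof}

\section{Stability of the dense variational principle}

The distance between games $(f,g)$ and $(f',g')$ will be $\|f-f'\|+\|g-g'\|$. By Theorem~\ref{main} the radius is $1$-Lipschitz for this distance. So a game near one that satisfies the dense variational principle has small radius. This section concerns the converse.

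Let $d(h)\in[0,+\infty]$ be the uniform distance from $h$ to the separable functions. Take $\lambda\in[0,1]$ and put $c=f+g$, $h=(1-\lambda)f-\lambda g$. Then $f=\lambda c+h$ and $g=(1-\lambda)c-h$, and sublinearity gives $T_f+T_g-T_c\le T_h+T_{-h}\le2d(h)$. Hence, under (B1)--(B3),
\begin{equation}\label{near}
r(f,g)\le d\big((1-\lambda)f-\lambda g\big).
\end{equation}
This is a near-potential estimate in the spirit of~\cite{COP}. It is exact in two cases.

\begin{theo}\label{closed}
{\rm (a)} If $(f,-f)$ satisfies {\rm (B1)--(B3)}, then $r(f,-f)=d(f)$. Equivalently, $\sup_{s,u}\Delta_{f+s+u}=2d(f)$.

{\rm (b)} Let $X$ and $Y$ be the closed unit balls of real Hilbert spaces $H_1$ and $H_2$. Let $f(x,y)=\langle Ax,y\rangle$ and $g(x,y)=\langle Bx,y\rangle$, where $A,B:H_1\to H_2$ are bounded linear operators. Then
\[
r(f,g)=\min_{0\le\lambda\le1}\|(1-\lambda)A-\lambda B\|_{\rm op}.
\]

In both cases, a game with finite radius $r$ is within distance $2r$ of a game that satisfies {\rm (B1)--(B3)} and the dense variational principle.
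\end{theo}

\begin{proof}
Write $r$ for the radius. In both cases \eqref{near} gives the upper bound for $r$.

(a) After Theorem~\ref{main}, what remains is the classical formula of Diliberto and Straus~\cite{DS} for $d(f)$. As $f$ may be unbounded, we include the standard path argument, see also~\cite{LC}. Assume that $r<\infty$. On the disjoint union of $X$ and $Y$ give the arc $x\to y$ the weight $f(x,y)-r$, and the arc $y\to x$ the weight $-f(x,y)-r$. By Theorem~\ref{main}, a closed walk with $2n$ arcs has weight at most $n(T_f+T_{-f}-2r)\le0$. So the supremum $\varphi(z)$ of the weights of the walks from $z$ to a fixed vertex is finite. We have
\[
\varphi(x)\ge f(x,y)-r+\varphi(y),\qquad\varphi(y)\ge-f(x,y)-r+\varphi(x).
\]
Thus $\|f-p-q\|\le r$ for $p=\varphi|_X$ and $q=-\varphi|_Y$, and $d(f)\le r$.

Now replace $p$ by $\inf_y\{f(\cdot,y)-q(y)\}+r$, and after that replace $q$ by $\sup_x\{f(x,\cdot)-p(x)\}-r$. Each replacement preserves $\|f-p-q\|\le r$. The new $p$ is upper semicontinuous and the new $q$ is lower semicontinuous. So $(p+q,-p-q)$ is the required game.

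(b) Let $x\in X$ and $y\in Y$. Theorem~\ref{main}, applied to the tuples $(x,-x)$ and $(y,-y)$, gives
\[
2r\ge|f(x,y)|+|g(x,y)|-|f(x,y)+g(x,y)|\ge2\min\{f(x,y),-g(x,y)\}.
\]
By homogeneity, the quadratic forms
\[
Q_1=\tfrac r2(|x|^2+|y|^2)-\langle Ax,y\rangle,\qquad
Q_2=\tfrac r2(|x|^2+|y|^2)+\langle Bx,y\rangle
\]
are never both negative on $H_1\times H_2$. We conclude as in the usual proof of the S-lemma. By Dines' theorem~\cite{Di}, the joint range of two real quadratic forms is a convex cone; this holds in any dimension, since it can be checked on planes. Separating this cone from the open negative quadrant, we find $\lambda\in[0,1]$ with $(1-\lambda)Q_1+\lambda Q_2\ge0$. On $X\times Y$ this gives $\|(1-\lambda)A-\lambda B\|_{\rm op}\le r$. The required game is $(\lambda(f+g),(1-\lambda)(f+g))$.
\end{proof}

For general games no estimate of this kind holds, whatever modulus is allowed.

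\begin{theo}\label{unstable}
Let $X$ and $Y$ be infinite. For every $\eps>0$ there are continuous $f,g:X\times Y\to[0,1]$ such that
\begin{enumerate}
\item[(a)] $\Delta(f+s,g+u)<\eps$ for all $(s,u)\in C(X)\times C(Y)$;
\item[(b)] every game $(f',g')$ within distance $1/25$ of $(f,g)$ has positive defect.
\end{enumerate}
In particular, the dense variational principle fails for every game in {\rm (b)} that satisfies {\rm (B1)--(B3)}.
\end{theo}

\begin{proof}
We rescale, so that the payoffs will lie in $[0,25]$ and the distance in (b) will be $1$. The players will divide a common payoff in a proportion that changes slowly along a long chain of strategies.

Fix $m\ge1$ and let $S:=\{6,13,23,25\}$. Regard $X$ and $Y$ as disjoint. For $0\le k\le2m+1$ and $t\in S$ choose distinct points $z_{k,t}$, in $X$ for even $k$ and in $Y$ for odd $k$. Take pairwise disjoint open neighbourhoods $W_{k,t}$ of these points. Take continuous functions $\theta_{k,t}$ with values in $[0,1]$, equal to $1$ at $z_{k,t}$ and to $0$ outside $W_{k,t}$. In this proof the two arguments of a function on $X\times Y$ may be written in either order.

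For $0\le k\le2m$, $z\in W_{k,t}$ and $z'\in W_{k+1,t'}$ put
\[
c(z,z'):=\tau\,\theta_{k,t}(z)\,\theta_{k+1,t'}(z'),\qquad f(z,z'):=\frac k{2m}\,c(z,z'),
\]
where $\tau=t$ if $k<2m$, and $\tau=t'$ if $k=2m$. Put $c=f=0$ at all other points, and let $g:=c-f$. These functions are finite sums of products of continuous functions, and their values lie in $[0,25]$.

\smallskip
To prove (a), fix tuples $\mathbf x,\mathbf y$ and a minimizer $p_i,q_j$ for $c$ in Theorem~\ref{dual}. After adding a constant to all $p_i$ and subtracting it from all $q_j$, we have $\min p_i=0$, and then $q_j\ge0$. Truncation at $25$ preserves the constraints, so we may assume that $p_i,q_j\in[0,25]$.

Let $\ell:=\min\{k/(2m),1\}$ on $W_{k,t}$, and $\ell:=0$ outside these sets. Then
\begin{align*}
f(x_i,y_j)&\le\ell(x_i)p_i+\ell(y_j)q_j,\\
g(x_i,y_j)&\le(1-\ell(x_i))p_i+(1-\ell(y_j))q_j+\frac{25}{2m}.
\end{align*}
Indeed, this is clear if $c(x_i,y_j)=0$. Otherwise the two points lie in some $W_{k,t}$ and $W_{k+1,t'}$. Then one value of $\ell$ equals $k/(2m)$ and the other lies in $[k/(2m),(k+1)/(2m)]$, and we use $c(x_i,y_j)\le p_i+q_j$. It follows that $T_f+T_g\le T_c+25/(2m)$. By Theorem~\ref{main}, (a) holds for large $m$.

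\smallskip
To prove (b), suppose that $\|f-f'\|+\|g-g'\|\le1$ and $D(f',g')=0$. Put $c':=f'+g'$. Then $\|c-c'\|\le1$, and every optimal assignment for $c'$ is optimal for $g'$.

We first choose a chain along which the errors do not accumulate. Let $z_{2m}:=z_{2m,25}$ and $P_{2m}:=12$. For $k=2m-1,\dots,1$ put
\[
z_k:=\begin{cases}z_{k,25}&\mbox{if }P_{k+1}\ge12,\\ z_{k,23}&\mbox{if }P_{k+1}<12,\end{cases}
\qquad P_k:=c'(z_k,z_{k+1})-P_{k+1}.
\]
The value $c'(z_k,z_{k+1})$ lies in $[24,26]$ in the first case and in $[22,24]$ in the second. By induction, $10\le P_k\le14$ for $1\le k\le2m$.

Given $t,t'\in S$, add the end points $z_0:=z_{0,t}$ and $z_{2m+1}:=z_{2m+1,t'}$. Consider two assignments between the $z_k$ with even $k$ and those with odd $k$:
\begin{align*}
M^+&:=\{(z_0,z_1),(z_2,z_3),\dots,(z_{2m},z_{2m+1})\},\\
M^-&:=\{(z_1,z_2),\dots,(z_{2m-1},z_{2m}),(z_{2m+1},z_0)\}.
\end{align*}
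Put
\[
a:=c'(z_0,z_1)-P_1,\quad b:=c'(z_{2m},z_{2m+1})-P_{2m},\quad e:=c'(z_0,z_{2m+1}).
\]
Then
\begin{equation}\label{abe}
|a-(t-12)|\le3,\qquad|b-(t'-12)|\le1,\qquad|e|\le1.
\end{equation}
Set $P_{2m+1}:=b$ and $P_0:=\max\{a,e-b\}$. Both numbers are at least $-9$.

We have $P_i+P_j\ge c'(z_i,z_j)$ whenever $i$ and $j$ have different parity. For $|i-j|=1$ and for $\{i,j\}=\{0,2m+1\}$ this holds by construction. In the remaining cases $c'(z_i,z_j)\le1$, while $P_i+P_j\ge10-9$. If $a+b\ge e$, equality holds along $M^+$, so $M^+$ is optimal for $c'$ by Theorem~\ref{dual}. If $a+b\le e$, the same is true of $M^-$. By \eqref{abe}, the first case occurs for $(t,t')=(6,23)$ and the second for $(t,t')=(13,6)$.

The sum of $g'$ over $M^+$ minus its sum over $M^-$ equals
\[
g'(z_0,z_1)+g'(z_{2m},z_{2m+1})-g'(z_0,z_{2m+1})+\gamma,
\]
where $\gamma$ does not depend on $t,t'$. The corresponding three values of $g$ are $t$, $0$ and $0$, so this difference is within $3$ of $t+\gamma$. Optimality of $M^+$ for $g'$ in the first case gives $6+\gamma+3\ge0$. Optimality of $M^-$ in the second gives $13+\gamma-3\le0$. Thus $-9\le\gamma\le-10$, a contradiction.
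\end{proof}

\begin{rem}\rm
We do not know the best constant in place of $1/25$. It is at most $1/2$, because replacing $f$ by the constant $1/2$ gives a game with defect zero.
\end{rem}

\section{Finite games}

By Theorem~\ref{closed}(a), a finite zero-sum game has radius zero exactly when its matrix is separable, and this can be read off the $2\times2$ submatrices. By Corollary~\ref{cons}(c), the radius of any finite game with payoffs in $[0,1]$ can be computed to a fixed accuracy in polynomial time. The exact question is harder.

\begin{theo}\label{hard}
It is coNP-complete to decide whether $r(f,g)=0$ for two given rational matrices $f$ and $g$, even when they differ in only one entry.
\end{theo}

\begin{proof}
Suppose that $r(f,g)>0$. A ball that misses $E(f,g)$ contains a perturbation for which all best replies are unique. Following the best replies, we reach a cycle of distinct rows $x_1,\dots,x_n$ and distinct columns $y_1,\dots,y_n$, with $n\ge2$. Here $y_i$ is the best reply to $x_i$, and $x_{i+1}$ is the best reply to $y_i$, where $x_{n+1}=x_1$. The pairs $(x_{i+1},y_i)$ form the only optimal assignment for $f$, and the pairs $(x_i,y_i)$ form the only one for $g$. So $T_f+T_g>T_{f+g}$ on these tuples. This can be verified in polynomial time~\cite{Ku} and certifies $r(f,g)>0$ by Theorem~\ref{main}. Hence the problem is in coNP. We also record that
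\begin{equation}\label{cycle}
\Lambda(f)>0>\Lambda(g),\quad\mbox{where }\ \Lambda(h):=\sum_i\big(h(x_{i+1},y_i)-h(x_i,y_i)\big).
\end{equation}
Each entry of $h$ has coefficient $-1$, $0$ or $1$ in $\Lambda(h)$.

For hardness we use the NP-complete subset sum problem~\cite{Ka}: given positive integers $a_1,\dots,a_m,b$, decide whether $\sum_jt_ja_j=b$ for some $t_j\in\{0,1\}$. Let $N:=10(b+\sum_ja_j)$ and
\[
w_k:=N^{2m+2}+N^k\quad(1\le k\le2m+1),\qquad w_0:=-b-\sum_{k=1}^{2m+1}(-1)^kw_k.
\]
Define an integer matrix $h$ with rows $\xi_0$ and $\xi_{j,t}$ ($1\le j\le m$, $t\in\{0,1\}$) and columns $\eta_0,\dots,\eta_m$ by
\begin{align*}
h(\xi_0,\eta_0)&=w_0,&h(\xi_{j,t},\eta_{j-1})&=w_{2j-1},\\
h(\xi_0,\eta_m)&=w_{2m+1},&h(\xi_{j,t},\eta_j)&=w_{2j}+ta_j,
\end{align*}
all other entries being zero. We obtain $f$ by adding $1/2$ to the entry $(\xi_0,\eta_0)$, and $g$ by subtracting $1/2$ from it.

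Let $\sum_jt_ja_j=b$. On the rows $\xi_0,\xi_{1,t_1},\dots,\xi_{m,t_m}$ and all columns, exactly two assignments avoid the zero entries. They have the same sum of $h$, and only one of them uses $(\xi_0,\eta_0)$. Every nonzero entry of $h$ is within $2N^{2m+1}$ of $N^{2m+2}$, so any other assignment has a sum smaller by at least $(N-4m-2)N^{2m+1}>1$. Hence $f$ and $g$ have no common optimal assignment, and $r(f,g)>0$.

Conversely, let $r(f,g)>0$ and take $\Lambda$ as in \eqref{cycle}. Since $\Lambda(h)$ is an integer, $\Lambda(h)=0$ and the entry $(\xi_0,\eta_0)$ has coefficient $1$. For $k\ge1$ let $n_k$ be the sum of the coefficients of the one or two entries in which $w_k$ appears in the last display. Let $\delta_j$ be the coefficient of $(\xi_{j,1},\eta_j)$. Then
\[
0=\Lambda(h)=\sum_{k=1}^{2m+1}\big(n_k-(-1)^k\big)w_k+\Big(\sum_j\delta_ja_j-b\Big).
\]
All the numbers in parentheses are less than $N$ in absolute value. Reducing modulo $N,N^2,\dots,N^{2m+2}$ in turn, we see that they all vanish. The equality $n_{2j}=1$ excludes $\delta_j=-1$. So the $\delta_j$ solve the subset sum problem.
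\end{proof}

\end{document}
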